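# How Many Virtual Links Does Water-Filling Need? Explicit Descriptions of Multi-Path Rate Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Water-filling computes max-min fair rates from a list of capacity constraints. A network with multi-path routing supplies no such list, because its feasible set is defined through slack variables. Radunović and Le Boudec proposed to eliminate these variables once and run water-filling on a virtual single-path network. We study how many virtual links this takes when the feasible set need only be correct up to a factor, called the distortion. Any linear inequality may serve as a virtual link.

First, for undirected planar networks with $n$ nodes and $M\ge n^5$ virtual links, the worst-case distortion is $\Theta(1+\log n/\log\log M)$. The upper bound is algorithmic and holds for every fixed excluded minor. With polynomially many links it improves on the $O(\log n)$ given by Räcke's trees. The same tight bound holds for single-commodity congestion approximators on planar networks.

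Second, on general undirected networks, even $2^{n\log^2 n}$ links leave a worst-case distortion of $\Omega(\log n/\log\log n)$. Räcke's bound is therefore optimal up to a factor $O(\log\log n)$ among all descriptions of at most that size. With $2^{ns}$ links, $\log^2 n\le s\le n$, the worst-case distortion is $\Theta(\log n/\log s)$.

Third, on directed networks with $N$ users and polynomially many links, the worst-case distortion is $\sqrt N$ up to a logarithmic factor. All lower bounds are unconditional.

## 1 Introduction

### 1.1 Max-Min Fairness on Multi-Path Networks

A rate allocation is max-min fair if no user can gain without a loss to some user who has no more than it has [6]. When every user has one fixed route, each link contributes one linear constraint, and the water-filling algorithm (WF) finds the fair allocation. It raises all rates together and freezes the users of each link that fills up.

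When users may split their traffic over several paths, the constraints bear on path rates, while fairness concerns end-to-end rates. Radunović and Le Boudec [25] describe two ways to proceed. The first is Max-min Programming (MP), which solves up to one linear program per user. The second is to eliminate the path rates, read each resulting inequality as a *virtual link*, and apply WF.

The second way is attractive because the elimination is done once per network. The virtual network can then be reused whenever the users' weights change, and it restores a notion of bottleneck. It is argued in [25, Section 3.3] that the conversion usually takes polynomial time. Whether some feasible sets resist it is left open there.

### 1.2 When Exact Descriptions Do Not Work

Exact conversion fails on simple networks. Give each of $N$ users a private path of capacity 1 and a second path through a common link of capacity $k$. The feasible set is

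$$\Big\{x\ge 0:\ \sum_{i\in S}x_i\le |S|+k\ \text{ for every nonempty set of users } S\Big\},\tag{1}$$

and all $2^N-1$ inequalities define facets. Exact descriptions of multi-path feasible sets are studied in [15, 19].

An operator would often accept a virtual network that is correct up to a factor. The useful question is thus the trade-off between this factor and the number of virtual links.

### 1.3 Cuts and Trees

For undirected networks with $n$ nodes, Räcke's decomposition trees [24] give polynomially many cut inequalities that are correct up to a factor $O(\log n)$. To our knowledge this is the best known bound, even for planar networks.

It is known to be optimal for several restricted kinds of description. Cut inequalities lose $\Omega(\log n)$ on expanders [18]. Oblivious routing, on which the tree construction rests, loses $\Omega(\log n)$ on the square grid [4, 21]. For the single-commodity analogue, the congestion approximators of Sherman [26], laminar families of cuts lose $\Omega(\log n)$ [12]. None of these results covers arbitrary inequalities.

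Al-Najjar, Ben-Ameur and Leguay [1] prove that robust network design is hard to approximate within $\Omega(\log n/\log\log n)$ under the exponential time hypothesis. This conditionally limits the descriptions that can be *computed* in polynomial time (see Section 4.2). It does not say whether short descriptions exist.

### 1.4 Our Findings

Our first finding is the order of the trade-off for undirected planar networks. With $M\ge n^5$ virtual links, the worst-case factor is $\Theta(1+\log n/\log\log M)$. Polynomially many links thus beat the logarithmic bound, while a constant factor requires $2^{n^{\Omega(1)}}$ links. The upper bound comes from an algorithm that works for every fixed excluded minor. The same tight bound holds for congestion approximators with $M$ arbitrary rows.

Our second finding concerns general undirected networks. Increasing the number of links from $n^5$ to $2^{n\log^2 n}$, far more than the number of cuts, improves the worst-case factor by at most $O(\log\log n)$. From that size on, we determine the factor up to constants. Below that size, a gap of $\log\log n$ remains between our lower bound and Räcke's upper bound.

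Our third finding is that the directed network (1) is, up to a logarithmic factor, as hard to describe as any convex set with the free-disposal property.

These lower bounds limit WF on a precomputed virtual network. They do not affect MP, which uses the implicit form directly.

### 1.5 Organization of The Paper

Section 2 defines descriptions, relates them to max-min fairness, and states the trade-offs for undirected networks. Section 3 gives the algorithm. Section 4 treats congestion approximators, uncertain traffic and directed networks. Section 5 concludes, and the appendix contains the proofs. Logarithms are in base 2.

## 2 Explicit Descriptions of Feasible Sets

### 2.1 Definitions

Except in Section 4.3, a *network* is a connected simple undirected graph $G=(V,E)$ with $m$ edges, capacities $c_e>0$, and $N$ users. User $i$ is a pair of distinct nodes $\{s_i,t_i\}$, and no pair is repeated.

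The feasible set $\mathcal X\subset\mathbb R_+^N$ consists of the rate vectors that can be routed simultaneously within the capacities, with arbitrary splitting. It is a polytope with nonempty interior. It has the *free-disposal property*: if $x\in\mathcal X$ and $0\le y\le x$, then $y\in\mathcal X$. The *congestion* of $x\ge0$ is $\operatorname{cong}(x)=\min\{\lambda\ge 0: x\in\lambda\mathcal X\}$.

**Definition 1** *A description of $\mathcal X$ with $M$ virtual links and distortion $D$ is a set*
$$\mathcal Y=\{x\ge0:\ a_j\cdot x\le b_j,\ j=1,\dots,M\}$$
*such that $\mathcal X\subseteq\mathcal Y\subseteq D\mathcal X$.*

By free disposal, replacing $a_j$ by its positive part keeps the inequality valid on $\mathcal X$, and it can only shrink $\mathcal Y$. After removing trivial inequalities, we may therefore assume $a_j\ge0$ and $b_j=1$. Then $\mathcal Y$ is a single-path network in which user $i$ consumes $a_{ji}$ units of link $j$ per unit of rate.

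A *metric* on $V$ is allowed to vanish on distinct nodes. For a metric $\rho$, write
$$\operatorname{cost}(\rho)=\sum_{uv\in E}c_{uv}\,\rho(u,v),\qquad \langle x,\rho\rangle=\sum_i x_i\,\rho(s_i,t_i).$$
The following is linear programming duality for multicommodity flows.

**Proposition 1** [14, 23] *(a) A vector $x\ge 0$ belongs to $\lambda\mathcal X$ if and only if $\langle x,\rho\rangle\le\lambda\operatorname{cost}(\rho)$ for every metric $\rho$.*

*(b) If $a\ge0$ and $a\cdot x\le1$ on $\mathcal X$, then some metric of cost at most 1 satisfies $\rho(s_i,t_i)\ge a_i$ for all $i$.*

We call $\langle x,\rho\rangle\le\operatorname{cost}(\rho)$ the *virtual link of $\rho$*.

### 2.2 Distortion and Max-Min Fairness

One vector is *leximin larger than or equal to* another if, after both are sorted increasingly, it is lexicographically larger or equal. For positive weights $w_i$, weighted WF returns the allocation whose vector $(x_i/w_i)_i$ is leximin maximal [25].

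Distortion measures how well WF on a fixed virtual network performs over all weights. The weights must be allowed to vary, since for one weight vector the $N$ constraints $x_i\le x_i^*$ already reproduce the fair allocation $x^*$.

**Proposition 2** *Let $\mathcal Z=\{x\ge0:Ax\le\mathbf 1\}$ be bounded, with $A\ge0$. For positive weights $w$, let $z(w)$ be the output of weighted WF on $\mathcal Z$. The following are equivalent.*

1. *$D\mathcal Z$ is a description of $\mathcal X$ with distortion $D$.*
2. *For all $w$, $z(w)\in\mathcal X$, and $(z_i(w)/w_i)_i$ is leximin larger than or equal to $(x_i/(Dw_i))_i$ for all $x\in\mathcal X$.*
3. *For all $w$, $z(w)\in\mathcal X$, and $\min_i z_i(w)/w_i\ge\min_i x_i/(Dw_i)$ for all $x\in\mathcal X$.*

The proof is in Appendix A.1. The second statement is leximin approximation in the sense of [11]. By the third, our lower bounds apply even if only the worst-off user matters.

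### 2.3 Planar Networks

For a class of graphs $\mathcal G$, let $D_{\mathcal G}(n,M)$ be the worst case of the best distortion attainable with at most $M$ virtual links. The worst case is over graphs of $\mathcal G$ with at most $n$ nodes, all capacities and all sets of users.

**Theorem 1** *Let $\mathcal G$ contain the series-parallel graphs and exclude a fixed minor, as the class of planar graphs does. For all sufficiently large $n$ and all $M\ge n^5$,*
$$D_{\mathcal G}(n,M)=\Theta\Big(1+\frac{\log n}{\log\log M}\Big).$$
*The constants depend only on $\mathcal G$. The lower bound holds with unit capacities.*

The lower bound is proved in Appendix A.2. It uses a wide version of the recursive diamond graphs familiar from online algorithms [13]. Recursive substitution is also the basis of the hardness proof in [1]. The upper bound is Theorem 3 below.

### 2.4 General Undirected Networks

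Write $D(n,M)$ when $\mathcal G$ is the class of all graphs.

**Theorem 2** *There are constants $c,C>0$ such that the following holds for all sufficiently large $n$.*

*(a) If $n^5\le M\le 2^{n\log^2n}$, then*
$$c\,\frac{\log n}{\log\log n}\le D(n,M)\le C\log n.$$

*(b) If $M=2^{ns}$ with $\log^2n\le s\le n$, then*
$$c\,\frac{\log n}{\log s}\le D(n,M)\le C\,\frac{\log n}{\log s}.$$

The proof is in Appendix A.3. The upper bound in (a) is due to Räcke [24]. The upper bound in (b) uses spanners [2]. The lower bounds hide a random set of overloaded edges in an expander of large girth. Subsets of edges of such graphs were used by Matoušek [22] to prove lower bounds for metric embeddings.

## 3 The Contraction Hierarchy Algorithm

A cut inequality tests the traffic on the network contracted to two nodes. Our algorithm tests it on contractions to $k+1$ nodes, which can be described within a factor 2 by enumeration. A hierarchy of such contractions needs only about $\log n/\log k$ levels. When a minor is excluded, each level adds only a constant to the distortion.

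### 3.1 Contractions and Hierarchies

Let $\pi:V\to V$ take at most $k+1$ values. Merge the nodes with the same image, delete loops, and add up the capacities of parallel edges. The result is a connected network with $m'\le k^2$ edges, whose capacities we call $c'_f$.

Take any nonnegative integer vector $(n_f)$ with $\sum_f n_f\le2m'$. Give edge $f$ the length $n_f/c'_f$, and pull the shortest-path metric back to $V$ through $\pi$. The virtual links of all these metrics are the *links of $\pi$*. Their number is at most $\binom{3m'}{m'}\le8^{k^2}$.

**Definition 2** *A $k$-hierarchy is a rooted tree of clusters $P\subseteq V$, each with an anchor $a(P)\in V$. The root is $V$. The children of an inner cluster partition it and have at most $k$ distinct anchors. Every leaf is a singleton $\{u\}$ with anchor $u$.*

Each inner cluster $P$ defines a map $\pi_P$ with at most $k+1$ values. For $u\in P$, $\pi_P(u)$ is the anchor of the child that contains $u$. For $u\notin P$, $\pi_P(u)=a(P)$. For a metric $\sigma$ and a hierarchy $H$, put
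$$\sigma_P(u,v)=\sigma(\pi_P(u),\pi_P(v)),\qquad \sigma_H=\sum_{P\text{ inner}}\sigma_P .$$

### 3.2 Building One Hierarchy

The excluded minor enters only through the following result.

**Proposition 3** [16, 10] *For every fixed excluded minor there is a constant $\beta\ge1$ with the following property. Let $\rho$ be the shortest-path metric of a graph without that minor, with positive edge lengths, and let $T>0$. One can sample in polynomial time a partition of $V$ into sets of $\rho$-diameter at most $T$ that separates any $u,v$ with probability at most $\beta\rho(u,v)/T$.*

Given such a metric $\rho$ and $k\ge2$, we anchor $V$ at an arbitrary node and call Split$(V)$, where Split$(P)$ is as follows.

1. for $u\in P$, let $R(u)$ be the least radius for which $B(u)=\{v\in P:\rho(u,v)\le R(u)\}$ has more than $|P|/k$ nodes
2. starting from $K=\emptyset$, scan $P$ by increasing $R$, and add $u$ to $K$ if $B(u)$ is disjoint from the balls of the nodes already in $K$
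3. make each $u\in K$ a leaf child of $P$
4. draw $\theta$ uniformly in $[0,1)$, and give each $u\in P\setminus K$ the level $\lfloor\theta+\log\delta(u)\rfloor$, where $\delta(u)=\rho(u,K)$
5. for each level $i$ in use, draw a partition from Proposition 3 with $T=2^{i-3}$, and make its nonempty traces on the nodes of level $i$ inner children of $P$
6. anchor each inner child $A$ at a node of $K$ nearest to $A$, and call Split$(A)$

Steps 1 and 2 build a density net as in [8]. Steps 4 to 6 are the random partition used for 0-extension and Lipschitz extension [7, 17], and for flow sparsifiers [9]. Alternating the two divides cluster sizes by $k$ at each level.

Set $D_0=153\,\beta\,(1+\log n/\log k)$. We show in the appendix that $\mathbb E\,\rho_H\le D_0\,\rho$.

### 3.3 The Algorithm

A hierarchy built in this way suits one metric. To cover all metrics, we use the multiplicative-weights scheme of [24]. The Contraction Hierarchy algorithm (CH) is as follows.

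1. let $k=\lfloor\sqrt{(\log M)/15}\rfloor$, and $L_e=0$ for every edge $e$
2. **do**
3. &nbsp;&nbsp; let $\rho$ be the shortest-path metric for the lengths $2^{L_e}/c_e$
4. &nbsp;&nbsp; build hierarchies with Split until one, $H$, satisfies $\operatorname{cost}(\rho_H)\le2D_0\sum_e2^{L_e}$
5. &nbsp;&nbsp; output the links of $\pi_P$ for every inner cluster $P$ of $H$
6. &nbsp;&nbsp; for every edge $uv$ and inner cluster $P$, send $c_{uv}$ units along a shortest path from $\pi_P(u)$ to $\pi_P(v)$, and let $h_ec_e$ be the total sent over $e$
7. &nbsp;&nbsp; let $\lambda=1/\max_eh_e$, and increase every $L_e$ by $\lambda h_e$
8. **until** $\max_eL_e\ge2\log(2m)$

#### 3.3.1 Correctness and Complexity

**Theorem 3** *Fix an excluded minor, and let $n$ be sufficiently large and $M\ge n^5$. On an undirected network without that minor and with at most $n$ nodes, CH outputs a description with at most $M$ virtual links and distortion at most*
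$$12D_0=O(1+\log n/\log\log M).$$
*For rational capacities, a distortion of this order is obtained in expected time polynomial in $M$ and the length of the input.*

The proof is in Appendix A.4. After this preprocessing, each weighted max-min problem is solved approximately, in the sense of Proposition 2, by one run of WF in $O(NM)$ operations [25].

## 4 Example Scenarios

### 4.1 Congestion Approximators

Let $d\in\mathbb R^V$ be a vector of supplies with sum zero. Let $\operatorname{opt}(d)$ be the least congestion of a single-commodity flow with net outflows $d$. A matrix $R$ is a *congestion approximator of quality $D$* if
$$\|Rd\|_\infty\le\operatorname{opt}(d)\le D\,\|Rd\|_\infty\quad\text{for all such }d.$$
These matrices are the preconditioners of fast maximum-flow algorithms [26].

**Theorem 4** *Under the assumptions of Theorem 1, the worst-case quality of the best congestion approximator with at most $M$ rows is $\Theta(1+\log n/\log\log M)$. The lower bound allows arbitrary real rows. The upper bound uses only cuts.*

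The proof is in Appendix A.5. In particular, some series-parallel networks have no congestion approximator of polynomial size and constant quality.

### 4.2 Uncertain Traffic

Suppose the traffic is only known to lie in a polytope $\mathcal U\subset\mathbb R^N_+$, given by linear inequalities, and that routing may adapt to it. The congestion version of robust network design asks for $\max_{x\in\mathcal U}\operatorname{cong}(x)$. Räcke's trees approximate this value within $O(\log n)$; see [1].

**Corollary 1** *On undirected networks that exclude a fixed minor, this value can be approximated within $O(\log n/\log\log n)$ in expected polynomial time.*

Indeed, run CH with $M=n^5$ and compute $\mu=\max_j\max_{x\in\mathcal U}a_j\cdot x$ by $M$ linear programs. The value lies between $\mu$ and $D\mu$, where $D$ is the distortion. The ratio has the same order as the conditional hardness bound of [1] for general undirected networks.

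### 4.3 Directed Networks

Consider $N$ sources, a relay and a sink. Each source has an arc of capacity 1 to the sink and an arc of capacity $k$ to the relay. The relay has an arc of capacity $k$ to the sink. The feasible set is (1). Definition 1 and Proposition 2 apply to it unchanged.

**Theorem 5** *(a) Let $M\ge 1$ and $\log(2M)\le N$. For a suitable $k$, every description of (1) with $M$ virtual links has distortion at least $\frac1{16}\sqrt{N/\log(2M)}$.*

*(b) Let $\mathcal X\subset\mathbb R_+^N$ be compact and convex, with nonempty interior and the free-disposal property. For every integer $1\le r\le N$, it has a description with at most $(3N^2)^r+1$ virtual links and distortion $4\sqrt{N/r}$.*

The proof is in Appendix A.6. Part (b) is an elementary counterpart, for free-disposal sets, of general bounds on approximation by polytopes [5]. A square-root lower bound for oblivious routing in directed networks appears in [3].

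## 5 Conclusion

We have measured the cost of replacing a multi-path network by a virtual single-path network. For undirected planar networks, the worst-case trade-off is determined up to constants for all $M\ge n^5$, and polynomially many links do better than decomposition trees guarantee. For general undirected networks, it is determined from $2^{n\log^2n}$ links on, and within a factor $\log\log n$ between $n^5$ links and that size. In neither class, nor on directed networks, can polynomially many links always give constant distortion.

Whether polynomially many links achieve $O(\log n/\log\log n)$ on all undirected networks remains open.

## A Proofs

### A.1 Preliminaries

**Proof of Proposition 2:** The first statement says that $\mathcal X/D\subseteq\mathcal Z\subseteq\mathcal X$. It implies the second because $z(w)$ is leximin maximal on $\mathcal Z$ for the weights $w$. The second clearly implies the third.

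Assume the third. For a positive $x\in\mathcal X$, the weights $w=x$ give $z(w)\ge x/D$, so $x/D\in\mathcal Z$. For a positive $y\in\mathcal Z$, the weights $w=y$ give $z(w)\ge y$, so $y\in\mathcal X$. Positive vectors are dense in both sets and both sets are closed, so the inclusions follow. q.e.d.

The undirected lower bounds use the following criterion.

**Lemma 1** *Suppose that for any $M$ metrics $\rho_j$ of cost at most 1 there is an $x\ge0$ with $\langle x,\rho_j\rangle\le K$ for all $j$ and $\operatorname{cong}(x)\ge\Gamma$. Then every description with $M$ virtual links has distortion at least $\Gamma/K$.*

**Proof:** Take the metrics that Proposition 1(b) assigns to the virtual links. Then $x/K\in\mathcal Y\subseteq D\mathcal X$, so $\Gamma\le KD$. q.e.d.

We also use a form of Chernoff's bound. Let $\xi$ be a sum of independent variables with values in $[0,b]$. Since $2^z\le1+z$ on $[0,1]$, we have $\mathbb E\,2^{\xi/b}\le\exp(\mathbb E\xi/b)$. Hence
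$$\Pr\big[\xi\ge\tfrac32\,\mathbb E\xi+tb\big]\le2^{-t}.\tag{2}$$

### A.2 Proof of the Planar Lower Bound

We place traffic at all levels of a recursive network, so that one hidden cut carries all of it. A metric fixed in advance misses a constant fraction of the hidden cut at each level. It therefore sees only a geometric series.

**Proof of the lower bound in Theorem 1:** Let $W=\lceil8\ln(2nM)\rceil$, and let $h\ge0$ be the largest integer with $(2W)^h\le n/2$.

*The network.* The graph $G_0$ is one edge of capacity 1 between terminals $s$ and $t$. The graph $G_j$ has $W$ parallel *branches* between its terminals. Each branch consists of two copies of $G_{j-1}$ in series, both oriented from $s$ to $t$. Thus $G_h$ is series-parallel, with $(2W)^h$ edges and at most $n$ nodes.

Each copy $B$ of $G_j$ in this construction is a *block of height $j$*. Its terminals $s_B,t_B$ form a user. There are at most $n$ blocks of positive height.

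*The traffic.* In every branch of every block, choose one of the two copies uniformly and independently. The block $G_h$ is *active*, and so are the chosen copies in the branches of an active block. Give rate $W^j$ to each active block of height $j$, and rate 0 to all others. Call this vector $x$. There are $W^{h-j}$ active blocks of height $j$, so the total rate is $(h+1)W^h$.

There is a node set $S$, with exactly $W^h$ edges leaving it, such that $s_B\in S$ and $t_B\notin S$ for every active $B$. We construct it by induction, starting from $\{s\}$ in $G_0$. In a branch whose first copy is chosen, take the set of that copy. In a branch whose second copy is chosen, take the set of that copy and all nodes of the first. It follows that $\operatorname{cong}(x)\ge h+1$.

*A fixed metric.* Let $\rho$ have cost at most 1. For a block $B$ of height $j$, put $y_B=W^j\rho(s_B,t_B)$. If $B',B''$ form a branch of $B$, the triangle inequality gives $y_B/W\le y_{B'}+y_{B''}$. Define
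$$\theta_{B'}=\frac{y_{B'}}{y_{B'}+y_{B''}},\qquad z_{B'}=y_{B'}-\theta_{B'}\frac{y_B}{W}\ \ge 0,$$
and symmetrically for $B''$. If the denominator vanishes, take $\theta_{B'}=\theta_{B''}=1/2$. For the top block, put $z=y$.

Let $T_j$ and $Z_j$ be the sums of $y$ and of $z$ over all blocks of height $j$. The two values of $\theta$ in a branch add up to 1, so $T_{j-1}=T_j+Z_{j-1}$. Therefore
$$\sum_{j=0}^hZ_j=T_0=\operatorname{cost}(\rho)\le1.$$

In a block of positive height, the values of $\theta$ at the $W$ chosen copies are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, their average exceeds $3/4$ with probability at most $e^{-W/8}\le1/(2nM)$. Given $M$ metrics, a union bound thus gives an outcome in which all these averages, for all blocks and all the metrics, are at most $3/4$.

Fix this outcome and one of the metrics. Let $Y_j$ be the sum of $y$ over the active blocks of height $j$. Then $Y_h=Z_h$ and $Y_{j-1}\le\frac34Y_j+Z_{j-1}$. Hence
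$$\langle x,\rho\rangle=\sum_jY_j\le4\sum_jZ_j\le4 .$$

By Lemma 1, the distortion is at least $(h+1)/4$. Since $M\ge n$,
$$h+1>\frac{\log(n/2)}{\log(2W)}=\Omega\Big(\frac{\log n}{\log\log M}\Big).$$
Distortion is also always at least 1. q.e.d.

### A.3 Proof for General Networks

On an expander, every metric splits into a part that is small on each edge and a part attached to the nodes. Random traffic averages out the first part. Traffic that is balanced at the nodes controls the second. The splitting follows the region-growing view of [18].

**Lemma 2** *Let $G$ be a $\Delta$-regular graph with $\nu$ nodes, $m$ edges and unit capacities, whose second largest adjacency eigenvalue is at most $3\Delta/4$. Put $\tau=\lceil6\log(2\nu)\rceil$ and $T=8\tau/m$. For every metric $\rho$ of cost at most 1 there is a function $r\ge0$ on the nodes such that*
$$\rho(u,v)\le T+r(u)+r(v)\ \text{ for all }u,v,\qquad\sum_vr(v)\le8/\Delta .$$

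**Proof:** The lazy random walk has all its nontrivial eigenvalues in $[0,7/8]$. Its $\tau$-step transition probabilities are therefore at least $1/\nu-(7/8)^\tau\ge1/(2\nu)$.

From a uniform start, each step has expected $\rho$-length at most $1/m$. The average of $\rho$ over all ordered pairs is thus at most $2\tau/m$. By Markov's inequality, some ball $U$ of radius $4\tau/m$ contains at least half of the nodes. Put $r(v)=\rho(v,U)$. The first claim follows because $U$ has diameter at most $T$.

For $t\ge0$, the set $S_t=\{v:r(v)>t\}$ has at most $\nu/2$ nodes. By the eigenvalue bound, at least $\Delta|S_t|/8$ edges leave it. Integrating over $t$ gives
$$\frac\Delta8\sum_vr(v)\le\sum_{uv\in E}|r(u)-r(v)|\le\operatorname{cost}(\rho)\le1.$$
q.e.d.

**Proof of Theorem 2:**

*Lower bound in (b).* We may assume $s\le n^{1/100}$, since otherwise the bound $D\ge1$ suffices. For large $n$, the prime number theorem for progressions gives primes $p,q\equiv1\pmod4$ with
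$$s^3\le p\le2s^3,\qquad n^{1/3}/2\le q\le n^{1/3}.$$
In particular $p<q$. By [20], there is a connected graph of degree $\Delta=p+1$, with $q(q^2-1)$ or $q(q^2-1)/2$ nodes, girth at least $2\log_pq$, and second eigenvalue at most $2\sqrt p\le3\Delta/4$. Its number of nodes $\nu$ lies between $n/20$ and $n$.

Put $g=\lfloor\log_pq\rfloor$. Then $1\le g\le\log n$, $g=\Omega(\log n/\log s)$, and the girth exceeds $g$.

Give all edges capacity 1, and make each edge a user. Let $F$ contain each edge independently with probability $1/g$. Let $x$ equal $g$ on $F$ and 0 elsewhere. Since $\Delta/g\ge\log^5n$, Chernoff's bound shows that, with probability at least $3/4$,
$$\text{every node meets between }\Delta/(2g)\text{ and }2\Delta/g\text{ edges of }F.\tag{3}$$

Assume (3), so that $m\le2g|F|$. Give length $g$ to the edges of $F$ and length 1 to the others. By the girth bound, the endpoints of each edge of $F$ are at distance $g$. Proposition 1(a) gives
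$$\operatorname{cong}(x)\ge\frac{g^2|F|}{m+g|F|}\ge\frac g3 .$$

Now fix a metric $\rho$ of cost at most 1, and take $T$ and $r$ from Lemma 2. Under (3),
$$\langle x,\rho\rangle\le\xi+g\cdot\frac{2\Delta}g\sum_vr(v)\le\xi+16,\qquad\text{where }\ \xi=g\sum_{uv\in F}\min(\rho(u,v),T).$$
The variable $\xi$ has mean at most 1 and is a sum of independent terms in $[0,gT]$. By (2), $\Pr[\xi\ge3]\le2^{-1/(gT)}$. Moreover,
$$\frac1{gT}=\frac{\nu\Delta}{16g\tau}=\Omega\Big(\frac{ns^3}{\log^2n}\Big)=\Omega(ns^2),$$
which exceeds $ns+2$ for large $n$.

Given $M=2^{ns}$ metrics, some $F$ therefore satisfies (3) and has $\xi<3$ for all of them. By Lemma 1, the distortion is at least $g/57$.

*Upper bound in (b).* We use the following result of [2]. For every integer $k\ge1$, any metric with positive distances on at most $n$ points has a *spanner* with at most $2n^{1+1/k}$ edges. This is a graph on the points whose edge lengths are the given distances, and whose shortest-path metric is at most $2k+1$ times the given metric.

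Let $\kappa(u,v)$ be the maximum flow between distinct nodes $u$ and $v$, and put $\mu=1/\kappa$. Since $\kappa(u,v)\ge\min(\kappa(u,w),\kappa(w,v))$, $\mu$ is a metric. Since $c_{uv}\le\kappa(u,v)$, its cost is at most $n^2$.

Consider all connected graphs on $V$ with at most $2n^{1+1/k}$ edges, in which each edge $uv$ has length $2^i\mu(u,v)$ for some integer $i$ with $n^{-2}\le2^i\le2$. An edge with its length can be chosen in at most $n^3$ ways, so there are at most $2^{6n^{1+1/k}\log n}$ such graphs. Let $\mathcal Y$ be defined by the virtual links of their shortest-path metrics. Then $\mathcal X\subseteq\mathcal Y$.

Let $\rho$ have cost 1. Weak duality gives $\rho\le\mu$. The metric $\rho_1=\rho+\mu/n^2$ thus has cost at most 2 and lies between $\mu/n^2$ and $2\mu$. Take a spanner of $\rho_1$ and round its lengths up to the allowed values. Its shortest-path metric $\rho_2$ is in our list and satisfies $\rho\le\rho_2\le6k\rho_1$. For $x\in\mathcal Y$,
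$$\langle x,\rho\rangle\le\langle x,\rho_2\rangle\le\operatorname{cost}(\rho_2)\le12k .$$
So the distortion is at most $12k$. With $k=\lceil3\log n/\log s\rceil$ we have $6n^{1/k}\log n\le6s^{5/6}\le s$ for large $n$. The number of links is then at most $2^{ns}$.

*Part (a).* The lower bound follows from (b) with $s=\log^2n$, because $D(n,M)$ is non-increasing in $M$.

For the upper bound, Räcke [24] gives a convex combination of decomposition trees whose average embedding in $G$ has congestion $O(\log n)$. Traffic that is routable in each tree thus has congestion $O(\log n)$ in $G$. By Carathéodory's theorem, $m+1$ trees suffice. Routability in one tree amounts to at most $2n$ cut inequalities, each valid on $\mathcal X$. This gives at most $2n(m+1)\le n^5$ links. q.e.d.

### A.4 Proof of Correctness of CH

We first show that a hierarchy controls $\langle x,\sigma\rangle$ whenever $\sigma_H$ is cheap. We then show that Split makes $\rho_H$ cheap for a given $\rho$. Finally, the main loop produces a cheap hierarchy for every metric.

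**Lemma 3** *Let $H$ be a hierarchy, and let $x\ge 0$ satisfy the links of $\pi_P$ for all inner clusters $P$. Then $\langle x,\sigma\rangle\le2\operatorname{cost}(\sigma_H)$ for every metric $\sigma$.*

**Proof:** Fix $u\ne v$, and let $P$ be the cluster in which they lie in different children. Let $a_1,\dots,a_p=u$ be the anchors of the successive clusters below $P$ that contain $u$. Define $b_1,\dots,b_q=v$ likewise. Clusters above $P$, and clusters containing neither node, contribute nothing to $\sigma_H(u,v)$. Hence $\sigma_H(u,v)$ is the $\sigma$-length of the walk
$$u=a_p,\dots,a_1,\ b_1,\dots,b_q=v.\tag{4}$$
In particular, $\sigma\le\sigma_H$.

It remains to show that $\langle x,\sigma_P\rangle\le2\gamma$ for each inner cluster $P$, where $\gamma=\operatorname{cost}(\sigma_P)$. If $\gamma=0$, then $\sigma_P=0$ because $G$ is connected.

Otherwise, view $\sigma_P$ as a metric on the contracted network, and put $n_f=\lceil m'c'_f\sigma_P(f)/\gamma\rceil$. These integers add up to at most $2m'$. The metric $\sigma'$ that they define satisfies $\sigma'\ge(m'/\gamma)\sigma_P$ and has cost at most $2m'$. Since $x$ satisfies its link, $\langle x,\sigma_P\rangle\le(\gamma/m')\,2m'=2\gamma$. q.e.d.

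**Lemma 4** *Split$(V)$ builds a $k$-hierarchy $H$ with at most $n$ inner clusters, and $\mathbb E\,\rho_H(u,v)\le D_0\,\rho(u,v)$ for all $u,v$.*

**Proof:** *Shape of the hierarchy.* Consider one call Split$(P)$. The balls of the nodes of $K$ are disjoint and each has more than $|P|/k$ nodes, so $|K|<k$. Every ball $B(u)$ meets a selected ball of no larger radius, so $\delta(u)\le2R(u)$.

A node $u$ of level $i$ satisfies $\delta(u)/2<2^i<2\delta(u)$. For an inner child $A$ and any $u\in A$, this gives
$$\operatorname{diam}A<\frac{\delta(u)}4\le\frac{\operatorname{diam}P}4,\qquad\rho(u,a(A))\le\frac54\,\delta(u).\tag{5}$$
In particular $\operatorname{diam}A<R(u)$, and the minimality of $R(u)$ gives $|A|\le|P|/k$. Each node thus lies in at most $1+\log n/\log k$ inner clusters. Every call creates a leaf, so there are at most $n$ inner clusters.

*Length of the walk.* Suppose that Split$(P)$ separates $u$ and $v$, and use the notation of (4). For $j\ge1$, the anchor $a_{j+1}$ belongs to the $j$-th cluster below $P$ that contains $u$. By (5), that cluster has diameter at most $\delta(u)/4^j$. Hence
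$$\sum_j\rho(u,a_j)\le\Big(\frac54+\frac13\Big)\delta(u)\le2\delta(u).$$
This also holds for $u\in K$, where both sides vanish. The same bound holds for $v$, so the triangle inequality gives
$$\rho_H(u,v)\le\rho(u,v)+4\big(\delta(u)+\delta(v)\big).\tag{6}$$

*One call.* Condition on a call Split$(P)$ with $u,v\in P$, and assume $\delta(u)\ge\delta(v)$. We claim that
$$\big(\delta(u)+\delta(v)\big)\Pr[u,v\text{ are separated in this call}]\le38\beta\,\rho(u,v).\tag{7}$$
If $\rho(u,v)\ge\delta(u)/2$, the left side is at most $4\rho(u,v)$. Otherwise $\delta(v)>\delta(u)/2>0$, and the two levels differ with probability at most
$$\log\frac{\delta(u)}{\delta(v)}\le\frac{\rho(u,v)}{\delta(v)\ln2}\le\frac{3\rho(u,v)}{\delta(u)}.$$
If both have level $i$, then $2^{i-3}>\delta(u)/16$. Step 5 then separates them with probability at most $16\beta\rho(u,v)/\delta(u)$. Adding the two probabilities and multiplying by $2\delta(u)$ proves (7).

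Summing (7) over the possible depths of $P$ and using (6), we get
$$\mathbb E\,\rho_H(u,v)\le\Big(1+152\beta\Big(1+\frac{\log n}{\log k}\Big)\Big)\rho(u,v)\le D_0\,\rho(u,v).$$
q.e.d.

**Proof of Theorem 3:** For large $n$ we have $k\ge2$ and $\log k=\Theta(\log\log M)$.

*Size.* In step 3, $\operatorname{cost}(\rho)\le\sum_e2^{L_e}$. By Lemma 4 and Markov's inequality, each attempt in step 4 succeeds with probability at least $1/2$. Each iteration raises some $L_e$ by 1, so there are at most $m(2\log(2m)+1)$ iterations. For large $n$, the number of links is therefore at most
$$m\,(2\log(2m)+1)\cdot n\cdot8^{k^2}\le n^4M^{1/5}\le M.$$

*Distortion.* Let $\Phi=\sum_e2^{L_e}$. The paths in step 6 are shortest paths, so
$$\sum_eh_e2^{L_e}=\operatorname{cost}(\rho_H)\le2D_0\Phi.$$
Since $\lambda h_e\le1$, step 7 multiplies $\Phi$ by at most $1+2D_0\lambda$.

Let $\Lambda$ be the sum of all the values of $\lambda$, and let $L^*$ be the final value of $\max_eL_e$. Then $2^{L^*}\le m\exp(2D_0\Lambda)$. Since $\log m\le L^*/2$, this gives $L^*\le6D_0\Lambda$.

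Now let $\sigma$ be any metric. In each iteration, the triangle inequality along the paths of step 6 gives $\operatorname{cost}(\sigma_H)\le\sum_eh_ec_e\sigma(e)$. Multiplying by $\lambda$ and summing over the iterations, we get
$$\sum\lambda\operatorname{cost}(\sigma_H)\le L^*\operatorname{cost}(\sigma)\le6D_0\Lambda\operatorname{cost}(\sigma).$$
One of the hierarchies thus has $\operatorname{cost}(\sigma_H)\le6D_0\operatorname{cost}(\sigma)$. By Lemma 3 and Proposition 1(a), every $x\ge 0$ that satisfies the output lies in $12D_0\mathcal X$. Conversely, every link in the output is valid on $\mathcal X$.

*Time.* The expected number of operations is polynomial in $n$ and $M$. The lengths in step 3 and the step sizes $\lambda$ may be rounded down to powers of two, and the random numbers may be drawn with polynomially many bits. This changes only the constants above and keeps all numbers of polynomial length. q.e.d.

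### A.5 Proof for Congestion Approximators

For $\phi\in\mathbb R^V$, let $\sigma^\phi$ be the metric $|\phi(u)-\phi(v)|$. Summing over the edges of a flow shows that
$$\max\{\phi\cdot d:\operatorname{opt}(d)\le1\}=\operatorname{cost}(\sigma^\phi).$$
By duality, $\operatorname{opt}(d)$ is the maximum of $\phi\cdot d$ over all $\phi$ with $\operatorname{cost}(\sigma^\phi)\le1$.

**Proof of Theorem 4:**

*Lower bound.* Take the network of Appendix A.2. Each row $\phi$ of $R$ has $\operatorname{cost}(\sigma^\phi)\le1$. Choose the traffic $x$ for these $M$ metrics as before, and put
$$d=\sum_Bx_B(\mathbf 1_{s_B}-\mathbf 1_{t_B}).$$
Every row satisfies $|\phi\cdot d|\le\langle x,\sigma^\phi\rangle\le4$. The set $S$ has total supply $(h+1)W^h$, and only $W^h$ edges leave it. So $\operatorname{opt}(d)\ge h+1$, and the quality is at least $(h+1)/4$.

*Upper bound.* Run CH. For each map $\pi_P$ and each nonempty proper node set $S$ that is a union of its fibres, take the row $\mathbf 1_S$ divided by the capacity of the cut. There are at most $2^{k+1}\le8^{k^2}$ rows per map, hence at most $M$ rows. Clearly $\|Rd\|_\infty\le\operatorname{opt}(d)$.

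Let $\sigma=\sigma^\phi$ have cost at most 1. By the proof of Theorem 3, one of the hierarchies has $\operatorname{cost}(\sigma_H)\le6D_0$. Telescoping along the anchors of $u$ gives
$$\phi(u)-\phi(a(V))=\sum_{P\text{ inner}}\big(\phi(\pi_P(u))-\phi(a(P))\big).$$
Since $d$ has sum zero, $\phi\cdot d=\sum_P(\phi\circ\pi_P)\cdot d$.

Every nontrivial set $\{\phi\circ\pi_P>t\}$ is one of our cuts. Integrating over $t$ gives $(\phi\circ\pi_P)\cdot d\le\|Rd\|_\infty\operatorname{cost}(\sigma_P)$. Hence $\operatorname{opt}(d)\le6D_0\|Rd\|_\infty$. q.e.d.

### A.6 Proof for Directed Networks

**Proof of Theorem 5:**

*(a)* Put $L=\log(2M)$ and $k=\lfloor\sqrt{NL}\rfloor\le N$. Form $k$ disjoint groups of $\lfloor N/k\rfloor\ge N/(2k)$ users. In each group, independently, pick one user uniformly and give it rate $k$. Give all other users rate 0. The inequality of (1) for the picked users shows that $\operatorname{cong}(x)\ge k/2$.

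Let $a\ge0$ satisfy $a\cdot y\le1$ on (1). That set contains the all-ones vector and $k$ times each unit vector. So $\sum_ia_i\le1$ and $ka_i\le1$. Thus $a\cdot x$ is a sum of independent terms in $[0,1]$, with mean at most $2k^2/N\le2L$. By (2), it reaches $4L$ with probability at most $1/(2M)$.

For some outcome, $x/(4L)$ therefore satisfies all $M$ virtual links. The distortion is at least $k/(8L)\ge\frac1{16}\sqrt{N/L}$.

*(b)* Let $u_i=\max_{x\in\mathcal X}x_i$. Let $z$ be the proportionally fair vector, which maximizes $\sum_i\ln x_i$ on $\mathcal X$. Its optimality condition says that $\sum_ix_i/z_i\le N$ on $\mathcal X$. Take this inequality.

Also take every inequality $a\cdot x\le1$ that is valid on $\mathcal X$, has at most $r$ nonzero coefficients, and has $2ru_ia_i\in\{0,1,\dots,2r\}$ for all $i$. There are at most $(N(2r+1))^r\le(3N^2)^r$ of these, and they include $x_i\le u_i$.

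Let $x\ge 0$ satisfy all these inequalities, and let $x_S$ be its restriction to a set $S$ of at most $r$ users. Any valid inequality $a\cdot y\le1$ with $a\ge0$ has $a_i\le1/u_i$. Restricting $a$ to $S$ and rounding it down gives an inequality in our list, and lowers $a\cdot x_S$ by at most $1/2$. Hence $x_S\in\frac32\mathcal X$.

Put $t=\sqrt{N/r}\ge1$. At most $N/t=rt$ users have $x_i>tz_i$. They can be split into at most $2t$ sets of size at most $r$. On the remaining users $x\le tz$, so that part of $x$ lies in $t\mathcal X$. By convexity, $x\in(3t+t)\mathcal X=4t\,\mathcal X$. q.e.d.
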